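# How much gradient bias and variance can any online learner tolerate?

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study dynamic regret for strongly convex, smooth losses with condition number $\kappa$, when the learner receives $K$ biased and noisy gradients per round. Each error has an absolute part and a part proportional to the gradient norm. Let $S$ be the squared path length, $B$ the total squared absolute bias, and $V$ the total absolute variance. If the relative bias is below $2\sqrt\kappa/(\kappa+1)$, the dimension-free minimax regret has order $S+B+S^{1/3}V^{2/3}$. Above this exact value, every algorithm pays linearly for $V$. Beyond a second threshold, every algorithm has linear regret, even with a fixed minimizer and no absolute error. The second threshold has order $\bar K/\sqrt\kappa$, where $\bar K=1+K/(1+\nu^2)$ and $\nu$ is the relative noise level. We determine it exactly for $K=1$, up to constants for $\bar K\le\kappa^{1/2-\varepsilon}$, and up to a factor $\kappa^{o(1)}$ in all cases. Online multiple gradient descent does not reach this threshold, and we give a proximal method that does.**

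## I. Introduction

Controllers, estimators and learning systems that run on streaming data must follow a moving optimum. Their gradients are often sampled, compressed or computed from an imperfect model, so a designer needs to know how large the errors may be.

We consider the usual online protocol. In round $t$ the learner plays $x_t$ in a convex set $\mathcal X$ and pays $f_t(x_t)$. It then requests $K$ inexact gradients of $f_t$. Dynamic regret compares its total loss with that of the minimizers $x_t^*$.

Al-Tawaha and Jin [1] asked how much bias and variance online gradient methods can absorb. Their main guarantee concerns inexact online multiple gradient descent (IOMGD) on a bounded domain. With $K$ of order $\kappa$, bias of norm $b_t$ and noise of size $\sigma_t$, it bounds the regret by

$$O\Big(1+\sum_t\|x_t^*-x_{t-1}^*\|^2+\sum_t(b_t+\sigma_t)+\sum_t\|\nabla f_t(x_t^*)\|^2\Big)$$

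[1, Cor. 4.2]. This bound is linear in the horizon under persistent noise. It also gives no a priori sublinear guarantee when the errors are a fixed percentage of the gradient norm, as in their motivating experiment. Their tolerance thresholds come from a Taylor approximation of one gradient step.

We answer their question for the whole trajectory and for all algorithms. Our contributions are as follows.

- We strengthen the IOMGD bound and extend it to relative errors. The new bound has the minimax order in drift, bias and variance, and it can be sublinear under persistent noise.
- We show that the price of variance changes order at relative bias exactly $2\sqrt\kappa/(\kappa+1)$, for every query budget. The lower bound covers all randomized learners.
- We determine how the largest tolerable bias grows with the query budget and falls with the noise. Without noise it grows like $K/\sqrt\kappa$, whereas IOMGD tolerates at most $3\sqrt{K/\kappa}$.

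## II. Related Work

With exact gradients, regret bounds in the path length and squared path length were proved in [2]–[4]. Lower bounds on tracking error appear in [5]. Recent work gives nearly optimal, dimension-free rates against arbitrary comparator sequences [6], [7].

Absolute gradient errors are treated in [1], [8], [9]. Unbiased noise is treated in [10], [11]. For a constant drift rate and no bias, the exponents in $S^{1/3}V^{2/3}$ already appear in the tracking bound of Cutler, Drusvyatskiy and Harchaoui [11].

Two works on relative errors are closest to ours. Syed, Dall'Anese and Hu [12, Thm. 3.4] bound the tracking error of online gradient descent for relative error below $2/(\kappa+1)$. Gannot [13, Prop. 1.4] shows that a small gradient step contracts the distance to the minimizer for relative error below $2\sqrt\kappa/(\kappa+1)$. That constant, and its sufficiency for contraction, are his. We show that it is a barrier for all online algorithms, and we determine what additional queries achieve beyond it.

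A single fixed objective has no such barrier, since gradient descent converges for every relative bias below one [13], [14]. The question there is the speed of convergence [15]–[17], which is not our subject.

Our proofs use several known ideas. The outer step of our method is a hybrid proximal extragradient step [18]. The inner solver combines its accelerated form [19] with recursive regularization [20], [21]. The fact that acceleration lasts about $\rho^{-2}$ steps under relative error $\rho$ is also visible in the rate of [17]. One lower bound uses quadratic chains [22], [23] and the random delay of a chain from [24].

## III. The Limits That Bias and Variance Impose on Every Learner

Let $0<\mu<L$ and $\kappa=L/\mu$. The losses $f_t:\mathbb R^d\to\mathbb R$ are fixed in advance, $\mu$-strongly convex and $L$-smooth. The set $\mathcal X$ is closed, convex and contains $0$. We write $x_t^*=\arg\min_{\mathcal X}f_t$ and $x_0^*=0$.

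After playing $x_t$, the learner makes at most $K$ adaptive queries, anywhere in $\mathbb R^d$ unless stated otherwise. Its only feedback is the answers $\hat\nabla f_t(z)=\nabla f_t(z)+\beta+\xi$, where

$$\|\beta\|\le\rho\|\nabla f_t(z)\|+b_t,\qquad \mathbb E[\xi\mid\mathcal F]=0,\qquad \mathbb E[\|\xi\|^2\mid\mathcal F]^{1/2}\le\nu\|\nabla f_t(z)\|+\sigma_t. \tag{1}$$

Here $\mathcal F$ is the full history up to the choice of $z$. The numbers $\rho\in[0,1)$ and $\nu,b_t,\sigma_t\ge0$ are deterministic. The regret analysis of [1] is the case $\rho=\nu=0$, with the dimension factors absorbed into $b_t$ and $\sigma_t$.

With sums over $t=1,\dots,T$, define

$$\mathcal S_T=\sum\|x_t^*-x_{t-1}^*\|^2,\quad \mathcal B_T=\sum b_t^2,\quad \mathcal V_T=\sum\sigma_t^2,\quad \mathcal N_T=\sum\|\nabla f_t(x_t^*)\|^2 .$$

The regret is $\mathrm{Reg}_T=\sum\mathbb E[f_t(x_t)-f_t(x_t^*)]$, and the tracking error is $\mathcal W_T=\sum\mathbb E\|x_t-x_t^*\|^2$. Strong convexity, smoothness and Cauchy–Schwarz give

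$$\tfrac\mu2\mathcal W_T\le \mathrm{Reg}_T\le\tfrac L2\mathcal W_T+\sqrt{\mathcal N_T\mathcal W_T}. \tag{2}$$

For $S>0$ and $B,V\ge0$, the dimension-free minimax regret is

$$\mathfrak R(S,B,V)=\sup_{d,T}\ \inf_{\text{learner}}\ \sup\ \mathrm{Reg}_T .$$

The inner supremum is over losses and oracles with $\mathcal X=\mathbb R^d$, $\mathcal S_T\le S$, $\mathcal B_T\le B$ and $\mathcal V_T\le V$. Learners may be randomized and may know the budgets and $\mu,L,\rho,\nu$. Set

$$\rho_\star=\frac{2\sqrt\kappa}{\kappa+1},\qquad \bar K=1+\frac{K}{1+\nu^2},\qquad \underline\rho=\max_{m=1,2,\dots}2^{-60m}\min\Big\{\frac{\bar K}{\sqrt\kappa},\ \kappa^{-1/(4m)}\Big\}.$$

**Theorem 3.1 (Main result):** Let $\asymp$ and $\gtrsim$ hide positive factors that depend only on $\mu,L,\rho,\nu,K$.

1. If $\rho<\rho_\star$, then $\mathfrak R\asymp S+B+S^{1/3}V^{2/3}$.
2. If $\rho>\rho_\star$, then $\mathfrak R\gtrsim S+B+V$. This order is attained if $\rho\le\underline\rho$. It is also attained if $K\ge6(2+\nu)^2(1-\rho)^{-2}\kappa\ln(2\kappa)$.
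3. If $\rho\ge100\bar K/\sqrt\kappa$, or if $K=1$ and $\rho>\rho_\star$, then $\mathfrak R(S,0,0)=\infty$.

Define the *bias tolerance* by $\rho_K=\sup\{\rho<1:\mathfrak R(1,0,0)<\infty\}$.

**Corollary 3.1:** For $K=1$ and every $\nu$, the tolerance equals $\rho_\star$. For each $\varepsilon>0$ there is $c_\varepsilon>0$, depending only on $\varepsilon$, such that

$$c_\varepsilon\frac{\bar K}{\sqrt\kappa}\le\rho_K\le100\frac{\bar K}{\sqrt\kappa}\qquad\text{whenever }\bar K\le\kappa^{1/2-\varepsilon}.$$

For all parameters, $\rho_K$ is within a factor $\exp(O(1+\sqrt{\ln\kappa}))$ of $\min\{1,\bar K/\sqrt\kappa\}$.

The lower bounds come from the next three lemmas, and the upper bounds from Section IV. All proofs are in the Appendix.

**Lemma 3.1:** For all $\rho$ and $\nu$,

$$\mathfrak R(S,B,V)\ge\max\Big\{\frac{\mu S}2,\ \frac B{2\mu},\ \frac1{48}\Big(\frac{SV^2}{4\mu K^2}\Big)^{1/3}\Big\}.$$

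In the next two lemmas $T\ge2$, and the constants in the dimension bounds may depend on $\kappa,\rho,\nu,K$.

**Lemma 3.2:** Let $\rho>\rho_\star$, $r>0$ and $b_t=0$. In each setting below, in dimension $O(\log T)$, every learner has $\mathrm{Reg}_T\ge\mu r^2T/6$ on some quadratic losses with a common minimizer of norm $r$.

- (a) $K=1$, $\mathcal X=\mathbb R^d$, and there is no noise.
- (b) $K$ is arbitrary, there is no noise, and queries must lie in a suitable convex body $\mathcal X$.
- (c) $K$ is arbitrary, $\mathcal X=\mathbb R^d$, and $\sigma_t^2=288K\kappa^2\mu Lr^2/(\rho-\rho_\star)^2$.

**Lemma 3.3:** Let $\rho\ge100\bar K/\sqrt\kappa$, $r>0$, $b_t=\sigma_t=0$ and $\mathcal X=\mathbb R^d$. In dimension $O(\log^2T)$, every learner has $\mathrm{Reg}_T\ge\mu r^2T/6$ on some quadratic losses with a common minimizer of norm $r$.

**Changing curvature:** A gradient can be nearly orthogonal to the direction of the minimizer, and a small relative bias can then erase its useful component. On a fixed objective, the learner exposes that component by first optimizing along the steep directions. Online, those directions can change in every round, so this work must fit into $K$ queries.

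**Interaction of bias and variance:** The two errors contribute additively to the one-step expansion in [1]. Over a trajectory they interact. Relative bias determines the price of absolute variance, and relative variance lowers the tolerance for bias.

## IV. Algorithms That Attain the Limits

Here $\mathcal X$ is any closed convex set containing $x_1=0$, and $P_{\mathcal X}$ is the projection onto it. Both algorithms are analyzed through one tracking estimate.

**Lemma 4.1:** Suppose that $\chi\in(0,1]$ and that, for all $t$,

$$\mathbb E\|x_{t+1}-x_t^*\|^2\le(1-\chi)\,\mathbb E\|x_t-x_t^*\|^2+\chi\epsilon_t^2. \tag{3}$$

Then $\mathcal W_T\le16\mathcal S_T/\chi^2+2\sum\epsilon_t^2$. If also $\|\nabla f_t\|\le G$ on $\mathcal X$, then

$$\mathrm{Reg}_T\le\frac{2G}\chi\sum\|x_t^*-x_{t-1}^*\|+\frac{2G}{\sqrt\chi}\sum\epsilon_t. \tag{4}$$

**Multiple gradient descent:** We take the IOMGD algorithm of [1] with its averaging weight equal to one. Starting from $z=x_t$, it repeats $z\leftarrow P_{\mathcal X}(z-\eta\hat\nabla f_t(z))$ a total of $K$ times and sets $x_{t+1}=z$.

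**Theorem 4.1:** Let $\gamma=1-\rho/\rho_\star>0$ and $0<\eta\le\bar\eta:=\gamma/(6L(2+\nu)^2)$. Then IOMGD satisfies (3) with

$$\frac1\chi\le1+\frac1{\gamma\mu\eta K},\qquad \epsilon_t^2=\frac{3(b_t+\rho\|\nabla f_t(x_t^*)\|)^2}{\gamma^2\mu^2}+\frac{3\eta(\sigma_t+\nu\|\nabla f_t(x_t^*)\|)^2}{\gamma\mu}.$$

Suppose further that $\mathcal N_T=0$ or $\rho=\nu=0$. Under budgets $S,B,V$, the step $\eta=\min\{\bar\eta,(S/(\gamma\mu K^2V))^{1/3}\}$ gives, for an absolute constant $C$,

$$\mathcal W_T\le C\Big[\Big(1+\frac{(1+\nu^2)\kappa}{\gamma^2K}\Big)^2S+\frac B{\gamma^2\mu^2}+\Big(\frac{SV^2}{\gamma^4\mu^4K^2}\Big)^{1/3}\Big]. \tag{5}$$

This theorem contains the bound of [1, Cor. 4.2]. Take $\rho=\nu=0$, $\eta=\bar\eta$ and $K\ge\kappa$, so that $\chi\ge1/25$. On a domain of diameter $D$, we may replace $\epsilon_t^2$ in (3) by

$$\min\{\epsilon_t^2,D^2/\chi\}\le5D\epsilon_t=O\big(D(b_t+\sigma_t)/\mu\big).$$

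Lemma 4.1 and (2) then give their bound up to absolute constants. For Theorem 4.1 it is enough that $\mu I\preceq\nabla^2f_t\preceq LI$ on $\mathcal X$.

By Lemma 3.2(b), no method that queries only feasible points can raise the threshold $\rho_\star$ on all domains. On the whole space, extra gradient steps raise it, but slowly.

**Lemma 4.2:** Let $\mathcal X=\mathbb R^d$.

- (a) If $K\ge6(2+\nu)^2(1-\rho)^{-2}\kappa\ln(2\kappa)$, then IOMGD with a suitable step has $\mathrm{Reg}_T\lesssim\mathcal S_T+\mathcal B_T+\mathcal V_T$.
- (b) If $\rho\ge3\sqrt{K/\kappa}$, then IOMGD with any $\eta\le1/L$ has linear regret on a noiseless instance with $d=2$, $b_t=0$ and a fixed minimizer.

**A proximal method:** To tolerate more bias, we spend the $K$ queries on finding a point whose gradient is well aligned with $x_t-x_t^*$. An approximate proximal point has this property.

Write $\|Y\|_{\mathbb E}=(\mathbb E\|Y\|^2)^{1/2}$. Fix a convex $L$-smooth function $f$ and $\tau\ge0$, and put

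$$H(z)=\|\nabla f(z)\|+\tau,\qquad F_{\lambda,a}(z)=f(z)+\tfrac\lambda2\|z-a\|^2.$$

A *$(\lambda,\omega)$-solver* takes an anchor $a$ and a starting point $x$. It returns $y$ such that, conditionally on the history at the call,

$$\|\nabla F_{\lambda,a}(y)\|_{\mathbb E}\le\tfrac\lambda4\|x-p\|+\omega H(p),\qquad p=\arg\min_{\mathbb R^d}F_{\lambda,a}. \tag{6}$$

**Lemma 4.3:** Let $m\ge1$ be an integer and $0<\lambda\le L$. Suppose that an oracle for $f$ has bias of norm at most $\rho H(z)$ and conditionally centered noise of root mean square at most $\bar\nu H(z)$, where

$$\bar\nu=2^{-14m-5},\qquad\rho\le2^{-14m-8}(\lambda/L)^{1/(4m)}.$$

Then there is a $(\lambda,1/8)$-solver that makes at most $2^{12m+2}\sqrt{L/\lambda}$ oracle calls and does not need to know $\tau$.

---

**Algorithm 1** Online descent along proximal gradients

**Input:** $m$, $\lambda=\mu/(32\rho^2)$, $\bar\nu=2^{-14m-5}$ and $M=\lceil(1+\nu^2)/\bar\nu^2\rceil$. One oracle call means the average of $M$ answers at the same point.

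For $t=1,\dots,T$:

1. Play $x_t$.
2. Run the solver of Lemma 4.3 on $f_t$ with $a=x=x_t$, obtaining $y_t$.
3. Make one more oracle call at $y_t$, obtaining $\hat g_t$.
4. Set $x_{t+1}=P_{\mathcal X}\big(x_t-\hat g_t/(4\lambda)\big)$.

---

**Theorem 4.2:** Suppose that $\kappa^{-1/2}\le\rho\le2^{-60m}\min\{\bar K/\sqrt\kappa,\kappa^{-1/(4m)}\}$. Then Algorithm 1 uses at most $K$ queries per round, and

$$\mathcal W_T\le\frac{4\mathcal S_T}{\rho^4}+\frac{512(\mathcal B_T+\rho^2\mathcal V_T)+8\mathcal N_T}{\mu^2}.$$

The decisions of Algorithm 1 are feasible, although its queries may leave $\mathcal X$. It needs no knowledge of $T$, the drift, $b_t$ or $\sigma_t$.

## V. Examples

The following examples are consequences of the theory.

**Persistent noise:** Let $\kappa=100$, so that $\rho_\star=20/101$. Take a fixed minimizer, $b_t=0$ and $\sigma_t=\sigma>0$. With 19% relative bias, one gradient per round gives regret $O(T^{2/3})$ in every dimension. With 20%, every learner with fixed $K$ has linear worst-case regret in dimension $O(\log T)$.

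**Two errors that are harmful only together:** Let $\kappa$ be large, $K=\lceil\kappa^{1/4}\rceil$ and $b_t=\sigma_t=0$, with a fixed minimizer. Relative bias $\rho=\kappa^{-1/3}$ alone allows bounded regret. So does relative variance $\nu^2=K$ alone. Together they force linear regret, by Lemma 3.3.

**Constant absolute bias:** The second instance in Appendix A forces regret $\mu r^2T/2$ with a fixed minimizer and $b_t=\mu r$, and it also works on $\mathcal X=[-r,r]$. The path-length bound stated in [1, Cor. 4.1] places the cumulative error under a square root, which would give $O(\sqrt T)$ on this instance. It therefore cannot hold as stated. Inequality (4) is a valid replacement.

## VI. Conclusion

Two thresholds govern online learning with inexact gradients. The first, $2\sqrt\kappa/(\kappa+1)$, decides whether noise can be averaged out over time. The second, of order $\bar K/\sqrt\kappa$, decides whether dimension-free tracking is possible at all.

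Some questions remain. We have not treated the endpoint $\rho=\rho_\star$, and we have not optimized the large constants in Algorithm 1. A subpolynomial gap in the second threshold remains when $\bar K\ge\kappa^{1/2-o(1)}$. The step size in (5) uses the ratio $S/V$. Finally, Lemmas 3.2 and 3.3 let the dimension grow polylogarithmically with $T$, so fixed dimension may behave differently.

## VII. Appendix

Auxiliary symbols are local to each proof.

### A. Proof of Lemma 3.1

Take $d=1$ and $f_t(x)=\frac\mu2(x-\varsigma m_t)^2$, where $\varsigma$ is a uniform random sign. A decision independent of $\varsigma$ has expected regret at least $\mu m_t^2/2$. It suffices to bound the regret averaged over $\varsigma$.

*First instance.* Taking $T=1$ and $m_1=\sqrt S$ gives $\mu S/2$.

*Second instance.* Let $m_t=r$, where $T\mu^2r^2=B$ and $T$ is large enough that $r^2\le S$. The answer $\mu z$ has bias of norm $\mu r$ and does not depend on $\varsigma$. The regret is at least $\mu r^2T/2=B/(2\mu)$.

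*Third instance.* Let $T_*=(V/(2K\mu^2S))^{1/3}$. The claimed bound equals $\mu ST_*^2/48$, which follows from the first instance if $T_*<1$. Otherwise set

$$T=\lfloor T_*\rfloor,\qquad m_t=t\sqrt{S/T},\qquad p=1/(2KT).$$

Answer $\mu z-\mu\varsigma m_t\iota/p$, with a fresh $\iota\sim\mathrm{Bernoulli}(p)$. This answer is unbiased and has variance at most $2K\mu^2ST^2$. Hence $\mathcal S_T=S$ and $\mathcal V_T\le V$.

With probability at least $1/2$, independently of $\varsigma$, every $\iota$ is zero. The regret is therefore at least $\frac\mu4\sum m_t^2\ge\mu ST^2/12\ge\mu ST_*^2/48$. ∎

### B. A hiding argument

A *sign vector* on a block of $n$ coordinates is uniform on $\{\pm n^{-1/2}\}^n$ in that block and zero elsewhere. Let $u$ be a sign vector, let $z$ be independent of it, and let $z'$ be the restriction of $z$ to the block. Hoeffding's inequality gives

$$\Pr\big(|\langle z,u\rangle|>\epsilon\|z'\|\big)\le2e^{-n\epsilon^2/2}. \tag{7}$$

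Consider random losses with common minimizer $rw$, where $w$ is a sign vector. An answering rule is *blind* if it uses only the queries and randomness independent of $w$. A query is *safe* if the rule's answer satisfies (1), conditionally on the losses and the history. Safety is determined before the answer is drawn.

**Lemma 7.1:** Let $2Te^{-n/8}\le1/4$. Suppose that, when a learner runs against a blind rule, all its queries are safe with probability at least $3/4$. Then some fixed losses and some oracle satisfying (1) force $\mathrm{Reg}_T\ge\mu r^2T/6$.

*Proof:* Against the blind rule, each $x_t$ is independent of $w$. By (7), with probability at least $1/2$, all queries are safe and $|\langle x_t,w\rangle|\le\|x_t\|/2$ for every $t$. On this event,

$$\|x_t-rw\|^2\ge\|x_t\|^2-r\|x_t\|+r^2\ge3r^2/4.$$

Define an oracle that follows the blind rule until the first unsafe query and returns exact gradients from that query on. It always satisfies (1). On the event above, its run coincides with the blind run. By (2), the regret averaged over the losses is at least $3\mu r^2T/16\ge\mu r^2T/6$. Some realization of the losses achieves at least this average. ∎

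### C. Proof of Lemma 3.2

*The instance.* Use two blocks of $n$ coordinates. Let $w$ be a sign vector on the first block and $u_1,\dots,u_T$ sign vectors on the second, all independent. Put

$$a=\frac{2\mu L}{L+\mu}=\rho_\star\sqrt{\mu L},\qquad c=\sqrt{\mu L-a^2},\qquad\epsilon=\frac{\rho-\rho_\star}{4\kappa}.$$

Let $A_t$ act as $\begin{pmatrix}a&c\\c&L+\mu-a\end{pmatrix}$ in the basis $(w,u_t)$, and as $\mu I$ on the orthogonal complement. The displayed matrix has trace $L+\mu$ and determinant $\mu L$, so its eigenvalues are $\mu$ and $L$. Set

$$f_t(z)=\tfrac12\langle z-rw,A_t(z-rw)\rangle.$$

The blind answer is $\mu z-rc\,\tilde u$. Here $\tilde u$ keeps each coordinate of $u_t$ independently with probability $p$, multiplies the kept coordinates by $1/p$, and sets the others to zero. The mask is fresh at each query. The answer has mean $\mu z-rcu_t$ and variance $r^2c^2(1/p-1)$.

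*The bias.* Let $\Pi_t$ project onto $\mathrm{span}(w,u_t)$, and let $s=\max\{\|z\|,r\}$. We claim that the bias bound in (1) holds whenever

$$\|\Pi_tz\|\le\epsilon s. \tag{8}$$

Write $\bar z=z-\Pi_tz$. The vector $\nabla f_t(\bar z)=\mu\bar z-r(aw+cu_t)$ has norm at least $r\sqrt{\mu L}$. Therefore

$$\|\nabla f_t(z)\|\ge r\sqrt{\mu L}-L\epsilon s.$$

Also $\|z-rw\|\ge s/2$. To see this, use the component along $w$ if $s=r$, and the component $\bar z$ otherwise. Hence $\|\nabla f_t(z)\|\ge\mu s/2$.

The bias equals $raw-(A_t-\mu I)\Pi_tz$. Its norm is at most

$$ra+L\epsilon s\le\rho_\star\|\nabla f_t(z)\|+2L\epsilon s\le(\rho_\star+4\kappa\epsilon)\|\nabla f_t(z)\|=\rho\|\nabla f_t(z)\|,$$

which proves the claim.

*Verification of (8).* Every query is independent of $w$. By (7), $|\langle z,w\rangle|\le\epsilon s/3$ except with probability exponentially small in $n$. It remains to show that $|\langle z,u_t\rangle|\le2\epsilon s/3$ outside an event of exponentially small probability.

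(a) Take $p=1$. The only query in round $t$ is independent of $u_t$, so (7) applies.

(b) Take $p=1$. Let $\mathcal X$ be the product of the balls of radii $2r$ and $\epsilon r/2$, centered at zero in the first and second blocks. The bound holds at every feasible query.

(c) Take $p=\epsilon^2/(18K)$. The variance is at most $r^2\mu L/p=\sigma_t^2$. Each coordinate of $u_t$ is kept at some query of round $t$ with probability at most $\epsilon^2/18$, independently across coordinates. By Hoeffding's inequality, the fraction ever kept is at most $\epsilon^2/9$, except with exponentially small probability. The coordinates kept before a given query then contribute at most $\epsilon\|z\|/3$ to $|\langle z,u_t\rangle|$.

Now condition on the masks, the learner's randomness, $u_1,\dots,u_{t-1}$, and the signs kept before that query. The query is then fixed, and the other signs of $u_t$ are still independent and uniform. By (7), they contribute at most $\epsilon\|z\|/3$, except with exponentially small probability.

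In each case, a union bound over the $KT$ queries shows that Lemma 7.1 applies with $n=O(\log T)$. ∎

### D. Proof of Lemma 3.3

By scaling, assume $r=1$. The hypothesis and $\rho<1$ imply $\kappa>10^4$. Set

$$p=\frac2{2+\nu^2},\qquad N=\lceil2pK\rceil\le4\bar K,\qquad M=\lceil8\ln(8T)\rceil,\qquad\epsilon=\frac\rho{16\kappa},\qquad\delta=\frac\rho{4\sqrt{MN}}.$$

Let $\Delta$ be the $N\times N$ tridiagonal matrix with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-1$. Then $0\preceq\Delta\preceq4I$ and $\Delta\mathbf 1=e_1$. For $\zeta=(1,2,\dots,N)$ we have $\Delta\zeta=e_N$ and $\|\zeta\|\le N^{3/2}$. Taking the inner product with $\zeta$ shows that

$$s_N=0\quad\Longrightarrow\quad\|\Delta s-\delta e_1\|\ge\delta N^{-3/2}. \tag{9}$$

*The instance.* Use $1+MN$ blocks of $n$ coordinates. The first carries a sign vector $w$. The others carry independent sign vectors $u_{j,i}$, for $j\le M$ and $i\le N$, drawn afresh for each round. We call $U_j=[u_{j,1},\dots,u_{j,N}]$ the $j$-th chain. Define

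$$Q=\frac L{16}\sum_jU_j\Delta U_j^\top,\qquad v=\delta\sum_{j,i}u_{j,i},\qquad Z=I+vw^\top,$$

$$f_t(z)=\tfrac\mu2\|z-w\|^2+\tfrac12\langle Z(z-w),QZ(z-w)\rangle.$$

Since $\|v\|=\rho/4$, the Hessian lies between $\mu I$ and $(\mu+25L/64)I\preceq LI$. The minimizer is $w$.

*The blind rule.* Keep counters $k_j$, reset to zero in each round. For a query $z$, let $\Pi$ project onto the span of $w$ and all $u_{j,i}$ with $i>k_j$. Put $\bar z=z-\Pi z$ and

$$q=Q(\bar z-v)=\sum_jq_j,\qquad q_j=\frac L{16}U_j\big(\Delta U_j^\top\bar z-\delta e_1\big).$$

Draw independent $\iota_j\sim\mathrm{Bernoulli}(p)$, answer $\mu z+\sum_j\iota_jq_j/p$, and increase each $k_j$ by $\iota_j$.

The $i$-th entry of $U_j^\top\bar z$ is $\langle u_{j,i},z\rangle$ for $i\le k_j$, and zero otherwise. Since $\Delta$ is tridiagonal, $q_j$ depends only on $z$ and the $u_{j,i}$ with $i\le k_j+1$. In particular, the rule is blind.

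*A good event.* Condition on all the $\iota_j$, the learner's randomness and the vectors of earlier rounds. By induction, each query is a function of the vectors $u_{j,i}$ with $i\le k_j$. It is thus independent of the vectors that define $\Pi$.

Choose $n=O(\log T)$ so that $2KT(MN+1)e^{-n\epsilon^2/2}\le1/8$. The blocks are disjoint, so (7) shows that $\|\Pi z\|\le\epsilon\|z\|$ at all queries with probability at least $7/8$.

By Markov's inequality, a counter reaches $N$ within $K$ draws with probability at most $1/2$. The chains have independent draws. With probability at least $1-Te^{-M/8}\ge7/8$, every round therefore has at least $M/4$ counters that stay below $N$.

*Safety.* Assume both events. By (9) and $\rho\ge100\bar K/\sqrt\kappa$,

$$\|q\|\ge\frac{\sqrt M}2\cdot\frac L{16}\,\delta N^{-3/2}=\frac{L\rho}{128N^2}\ge\frac{4\mu}\rho. \tag{10}$$

Since $\bar z\perp w$ and $Qw=0$, we have $QZ(\bar z-w)=q$. Hence

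$$\nabla f_t(\bar z)=\mu(\bar z-w)+\big(q+\langle v,q\rangle w\big).$$

The two summands have nonnegative inner product because $Z^\top QZ\succeq0$. Also $q\perp w$. Thus $\Gamma:=\|\nabla f_t(\bar z)\|\ge\max\{\mu\|\bar z\|,\|q\|\}$. It follows that

$$L\|\Pi z\|\le2L\epsilon\|\bar z\|\le\rho\Gamma/8,\qquad\|\nabla f_t(z)\|\ge7\Gamma/8.$$

The mean answer is $\mu z+q$. By (10), its distance from $\nabla f_t(z)$ is at most

$$\mu+\tfrac\rho4\|q\|+2L\|\Pi z\|\le\tfrac34\rho\Gamma\le\rho\|\nabla f_t(z)\|.$$

The variance is $(1/p-1)\|q\|^2=\frac{\nu^2}2\|q\|^2\le\nu^2\|\nabla f_t(z)\|^2$. Every query is therefore safe, and Lemma 7.1 applies in dimension $n(1+MN)=O(\log^2T)$. ∎

### E. Proof of Lemma 4.1

Let $a_t=\|x_t-x_t^*\|_{\mathbb E}$ and $c_t=\|x_{t+1}-x_t^*\|_{\mathbb E}$. Then $c_0=0$ and $a_t\le c_{t-1}+\|x_t^*-x_{t-1}^*\|$. With $E=\sum\epsilon_t^2$, Minkowski's inequality and (3) give

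$$\sqrt{\mathcal W_T}\le\sqrt{(1-\chi)\mathcal W_T+\chi E}+\sqrt{\mathcal S_T}.$$

If $\mathcal W_T\ge2E$, the first term on the right is at most $(1-\chi/4)\sqrt{\mathcal W_T}$, and so $\mathcal W_T\le16\mathcal S_T/\chi^2$. This proves the first claim.

For (4), substitute $c_t\le(1-\chi/2)a_t+\sqrt\chi\,\epsilon_t$ into the bound on $a_{t+1}$, sum over $t$, and use $\mathrm{Reg}_T\le G\sum a_t$. ∎

### F. Proof of Theorem 4.1

Condition on the history before an inner step from $z$ to $z^+$. Put

$$u=x_t^*,\qquad n=\nabla f_t(u),\qquad g=\nabla f_t(z)-n,\qquad I=\langle g,z-u\rangle.$$

We use the standard inequalities [22, Sec. 2.1]

$$I\ge\mu\|z-u\|^2,\qquad LI\ge\|g\|^2,\qquad(L+\mu)I\ge\|g\|^2+\mu L\|z-u\|^2.$$

They also follow from Hessian bounds on the segment $[u,z]$. The last one gives $I\ge\rho_\star\|g\|\|z-u\|$.

Let $\tilde b=b_t+\rho\|n\|$ and $\tilde\sigma=\sigma_t+\nu\|n\|$. Since $u=P_{\mathcal X}(u-\eta n)$, nonexpansiveness and (1) yield

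$$\begin{aligned}\mathbb E\|z^+-u\|^2&\le\mathbb E\|z-u-\eta(g+\beta+\xi)\|^2\\&\le\|z-u\|^2-2\eta\gamma I+2\eta\tilde b\|z-u\|+3\eta^2\big((2+\nu)^2LI+\tilde b^2+\tilde\sigma^2\big).\end{aligned}$$

Now use

$$2\tilde b\|z-u\|\le\frac{\gamma I}2+\frac{2\tilde b^2}{\gamma\mu},\qquad3\eta(2+\nu)^2L\le\frac\gamma2,\qquad3\eta\le\frac1{\gamma\mu}.$$

With $\theta=\gamma\mu\eta$, we obtain $\mathbb E\|z^+-u\|^2\le(1-\theta)\|z-u\|^2+\theta\epsilon_t^2$.

Iterating gives (3) with $\chi=1-(1-\theta)^K\ge K\theta/(1+K\theta)$. Substituting the stated step size in Lemma 4.1 gives (5). ∎

### G. Proof of Lemma 4.2

(a) This is the usual descent argument for biased gradients [14]. Let $\gamma=1-\rho$, $\eta=\gamma/(6L(2+\nu)^2)$ and $g=\nabla f_t(z)$. Smoothness and $b_t\|g\|\le\gamma\|g\|^2/4+b_t^2/\gamma$ give

$$\begin{aligned}\mathbb Ef_t(z^+)-f_t(z)&\le-\eta\gamma\|g\|^2+\eta b_t\|g\|+\tfrac32L\eta^2\big((2+\nu)^2\|g\|^2+b_t^2+\sigma_t^2\big)\\&\le-\tfrac{\eta\gamma}2\|g\|^2+O(b_t^2+\sigma_t^2).\end{aligned}$$

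Since $\|g\|^2\ge2\mu(f_t(z)-f_t(x_t^*))$, the $K$ steps multiply the expected gap by at most $(1-\gamma\mu\eta)^K\le1/(2\kappa)$, up to an additive $O(b_t^2+\sigma_t^2)$. Converting gaps to squared distances costs a factor $\kappa$. Thus (3) holds with $\chi=1/2$ and $\epsilon_t^2=O(b_t^2+\sigma_t^2)$, and Lemma 4.1 applies.

(b) Translate so that the common minimizer is $0$ and $x_1\ne0$. Let $s=2\sqrt{K/\kappa}<1$ and $\ell=L/(2K)$, so that $\mu/\ell=s^2/2$. In round $t$, choose orthonormal coordinates in which $x_t=\|x_t\|(\sqrt{1-s^2},s)$, and let

$$f_t(z)=\tfrac12(\mu z_1^2+\ell z_2^2).$$

The oracle deletes the component of the gradient along $z$. If $\varsigma=z_2/\|z\|$ lies in $[s/2,s]$, the relative bias is at most

$$\frac{\mu+\ell\varsigma^2}{\ell\varsigma}=\frac{s^2}{2\varsigma}+\varsigma\le\frac{3s}2\le\rho.$$

Each step turns $z$ toward the first axis through an angle of at most $\eta\ell\varsigma\le s/(2K)$. So $\varsigma$ stays in $[s/2,s]$ throughout the round. Each step is orthogonal to $z$, so $\|z\|$ never decreases, and $\mathrm{Reg}_T\ge\mu\|x_1\|^2T/2$. The run is deterministic, so the losses can be fixed in advance. ∎

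### H. Proof of Lemma 4.3

Let $F=F_{\lambda,a}$ have minimizer $p$. The two summands in

$$\nabla F(y)=\big(\nabla f(y)-\nabla f(p)\big)+\lambda(y-p)$$

have nonnegative inner product. Hence

$$\max\{\|\nabla f(y)-\nabla f(p)\|,\ \lambda\|y-p\|\}\le\|\nabla F(y)\|. \tag{11}$$

For $\omega\le1/4$, combining (6) with (11) and the triangle inequality gives

$$\|\nabla F(y)\|_{\mathbb E}\le\tfrac\lambda2\|y-x\|_{\mathbb E}+2\omega\|H(y)\|_{\mathbb E}. \tag{12}$$

These bounds extend to random inputs by conditioning and Minkowski's inequality. All second moments below are finite, because gradients and errors grow at most linearly.

We construct solvers for successively smaller values of $\lambda$.

**Step 1: reducing the distance.** Suppose that a $(\Lambda,\omega)$-solver is available. Let $\lambda=4^{-j}\Lambda$ for an integer $j\ge1$, and let $n=2^{9+j}$. Assume $\bar\nu\le\omega\le1/8$ and $n\rho^2\le8\omega^2$, which implies $\rho\le\omega$. We show that $n$ solver calls and $n$ oracle calls produce $y_n$ with

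$$\lambda\|y_n-p\|_{\mathbb E}\le\tfrac\lambda{64}\|x-p\|+2^{8-j/2}\omega H(p). \tag{13}$$

Put $\ell=\Lambda-\lambda\ge3\Lambda/4$, $\alpha_k=k/(8\ell)$ and $A_k=k(k+1)/(16\ell)$. Then $A_k=A_{k-1}+\alpha_k$ and $\alpha_k^2\le A_k/(4\ell)$. Starting from $y_0=z_0=x$, iterate

$$\begin{aligned}v_k&=(A_{k-1}y_{k-1}+\alpha_kz_{k-1})/A_k,\\ y_k&=\text{the solver's output with anchor }(\lambda a+\ell v_k)/\Lambda\text{ and start }v_k,\\ z_k&=z_{k-1}-\alpha_k\hat g_k,\qquad\hat g_k=\hat\nabla f(y_k)+\lambda(y_k-a).\end{aligned}$$

Let $g_k=\nabla F(y_k)$, $h_k=\|H(y_k)\|_{\mathbb E}$, and

$$\Phi_k=A_k\mathbb E[F(y_k)-F(p)]+\tfrac12\|z_k-p\|_{\mathbb E}^2.$$

Convexity at $y_k$, applied to $y_{k-1}$ and $p$, gives

$$\Phi_k-\Phi_{k-1}\le A_k\mathbb E\langle g_k,y_k-v_k\rangle-\alpha_k\mathbb E\langle\hat g_k-g_k,z_{k-1}-p\rangle+\tfrac{\alpha_k^2}2\|\hat g_k\|_{\mathbb E}^2. \tag{14}$$

We bound the three terms in turn. The gradient of the solver's objective at $y_k$ is $r_k=g_k+\ell(y_k-v_k)$. By (12) and $\Lambda^2/2\le\ell^2$,

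$$\|r_k\|_{\mathbb E}^2\le\ell^2\|y_k-v_k\|_{\mathbb E}^2+8\omega^2h_k^2.$$

Expanding the left side shows that the first term of (14) is at most $\frac{A_k}\ell\big(4\omega^2h_k^2-\frac12\|g_k\|_{\mathbb E}^2\big)$.

The noise in $\hat g_k$ is conditionally centered. The second term is therefore at most

$$\alpha_k\rho h_k\|z_{k-1}-p\|_{\mathbb E}\le\frac{\Phi_{k-1}}n+\frac n2\alpha_k^2\rho^2h_k^2\le\frac{\Phi_{k-1}}n+\frac{A_k}\ell\omega^2h_k^2.$$

Since $\|\hat g_k\|_{\mathbb E}\le\|g_k\|_{\mathbb E}+2\omega h_k$, the third term is at most $\frac{A_k}\ell\big(\frac14\|g_k\|_{\mathbb E}^2+\omega^2h_k^2\big)$.

By (11), $h_k\le\|g_k\|_{\mathbb E}+H(p)$. Adding the three bounds and using $12\omega^2\le1/4$ gives

$$\Phi_k\le(1+1/n)\Phi_{k-1}+12\omega^2H(p)^2A_k/\ell.$$

Hence $\Phi_n\le\frac32\|x-p\|^2+36n\omega^2H(p)^2A_n/\ell$. Strong convexity gives $\Phi_n\ge\frac\lambda2A_n\|y_n-p\|_{\mathbb E}^2$, so

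$$\lambda^2\|y_n-p\|_{\mathbb E}^2\le\frac{48\lambda\Lambda}{n^2}\|x-p\|^2+96n4^{-j}\omega^2H(p)^2\le2^{-12}\lambda^2\|x-p\|^2+2^{16-j}\omega^2H(p)^2.$$

This proves (13).

**Step 2: reducing the gradient.** Suppose that a $(\Lambda,\omega)$-solver uses at most $Q\ge1$ oracle calls. Let $J\ge1$ be an integer, and assume

$$\bar\nu\le\omega\le2^{-14},\qquad\rho\le2^{-3-J/2}\omega.$$

We construct a $(4^{-J}\Lambda,2^{14}\omega)$-solver that uses at most $2^{11+J}Q$ calls. The hypotheses of Step 1 hold for every $j\le J$.

Let $\lambda=4^{-J}\Lambda$, $\lambda_s=4^s\lambda$, $a_0=a$ and $y_{-1}=x$. Write $F_s=F_{\lambda_s,a_s}$, with minimizer $p_s$, so that $p_0=p$. For $s=0,\dots,J-1$, apply Step 1 to $F_s$ from $y_{s-1}$. Call the result $y_s$, and set $a_{s+1}=(a_s+3y_s)/4$. Finally, return the output $y_J$ of the given solver with anchor $a_J$ and start $y_{J-1}$. The number of calls is at most

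$$(Q+1)\sum_{j=1}^J2^{9+j}+Q\le2^{11+J}Q.$$

Optimality of $p_{s+1}$ gives $\nabla F_s(p_{s+1})=3\lambda_s(y_s-p_{s+1})$. By monotonicity, $\langle y_s-p_{s+1},p_{s+1}-p_s\rangle\ge0$. Together with (11), this yields

$$\max\{\|y_s-p_{s+1}\|,\|p_{s+1}-p_s\|\}\le\|y_s-p_s\|,\qquad\|\nabla f(p_{s+1})-\nabla f(p_s)\|\le3\lambda_s\|y_s-p_s\|. \tag{15}$$

Let $E=\sum_{s=0}^{J-1}\lambda_s\|y_s-p_s\|_{\mathbb E}$. By (15), $\|H(p_s)\|_{\mathbb E}\le H(p)+3E$ for all $s\le J$. Sum (13) over the stages, using (15) and $\sum_{j\ge1}2^{-j/2}<5/2$:

$$E\le\tfrac\lambda{64}\|x-p\|+\tfrac1{16}E+640\omega\big(H(p)+3E\big).$$

Since $1/16+1920\omega\le1/2$, we get $E\le\frac\lambda{32}\|x-p\|+1280\omega H(p)$.

By (6) and (15), the last call satisfies $\|\nabla F_J(y_J)\|_{\mathbb E}\le2E+\omega H(p)$. Now telescope

$$\nabla F_0(y_J)=\nabla f(y_J)-\nabla f(p_0)+\lambda(y_J-p_0)$$

through $p_J,\dots,p_1$. By (11) and (15),

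$$\|\nabla F_0(y_J)\|_{\mathbb E}\le2\|\nabla F_J(y_J)\|_{\mathbb E}+4E\le8E+2\omega H(p)\le\tfrac\lambda4\|x-p\|+2^{14}\omega H(p).$$

This is the required solver guarantee.

**Step 3: the recursion.** Return to the $\lambda$ of the lemma. Let $J$ be the least integer with $\Lambda:=4^{mJ}\lambda\ge16L$, and let $\omega_0=4\bar\nu$. Then

$$J\ge1,\qquad2^{mJ}\le2^{m+2}\sqrt{L/\lambda},\qquad2^{J/2}\le4(L/\lambda)^{1/(4m)}.$$

The hypothesis on $\rho$ therefore gives $\rho\le2^{-3-J/2}\omega_0$.

The one-call rule $y=a-\hat\nabla f(x)/\Lambda$ is a $(\Lambda,\omega_0)$-solver. Indeed, with $p=\arg\min F_{\Lambda,a}$, we have $\Lambda(y-p)=\nabla f(p)-\hat\nabla f(x)$. Since $F_{\Lambda,a}$ is $2\Lambda$-smooth and $\rho+\bar\nu\le\omega_0/2$,

$$\|\nabla F_{\Lambda,a}(y)\|_{\mathbb E}\le2L\|x-p\|+\omega_0H(x)\le4L\|x-p\|+\omega_0H(p).$$

Apply Step 2 a total of $m$ times. The values of $\omega$ supplied to it lie between $\omega_0$ and $2^{14(m-1)}\omega_0=2^{-17}$, so its hypotheses hold each time. The result is a $(\lambda,1/8)$-solver with at most $2^{(11+J)m}\le2^{12m+2}\sqrt{L/\lambda}$ calls. ∎

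### I. Proof of Theorem 4.2

*Query count.* The hypotheses give $2\mu\le\lambda\le L$. In round $t$, take $\tau=b_t/\rho+\sigma_t$. An averaged answer has bias of norm at most $\rho H$. Its noise is an average of $M$ martingale differences, so its root mean square is at most $\bar\nu H$. Since $\lambda/L\ge1/\kappa$, Lemma 4.3 applies.

We have $\sqrt{L/\lambda}=\sqrt{32\kappa}\,\rho$, so a round uses at most $2^{40m+16}(1+\nu^2)\rho\sqrt\kappa$ queries. The inequalities $1\le\rho\sqrt\kappa\le2^{-60m}\bar K$ imply $\bar K\le2K/(1+\nu^2)$. The count is thus at most $2^{17-20m}K\le K$.

*Contraction.* Condition on the history at the start of the round. Write

$$x=x_t,\quad y=y_t,\quad u=x_t^*,\quad n=\nabla f_t(u),\quad g=\nabla f_t(y),\quad\Gamma^2=\|g\|_{\mathbb E}^2+\tau^2.$$

Then $\|H(y)\|_{\mathbb E}^2\le2\Gamma^2$. By (12) with $\omega=1/8$,

$$\|g+\lambda(y-x)\|_{\mathbb E}^2\le\tfrac{\lambda^2}2\|y-x\|_{\mathbb E}^2+\tfrac14\Gamma^2.$$

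Expanding the square gives

$$\mathbb E\langle g,x-y\rangle\ge\frac\lambda4\|x-y\|_{\mathbb E}^2+\frac{3\Gamma^2}{8\lambda}-\frac{\tau^2}{2\lambda}.$$

Strong convexity gives

$$\langle g,y-u\rangle\ge\mu\|y-u\|^2+\langle n,y-u\rangle\ge\frac\mu2\|y-u\|^2-\frac{\|n\|^2}{2\mu}.$$

Since $\lambda\ge2\mu$, the two distance terms sum to at least $\frac\mu4\|x-u\|^2$. The bias of the final call changes the expected inner product with $x-u$ by at most

$$\sqrt2\,\rho\Gamma\|x-u\|\le\frac\mu8\|x-u\|^2+\frac{4\rho^2\Gamma^2}\mu=\frac\mu8\|x-u\|^2+\frac{\Gamma^2}{8\lambda}.$$

Consequently,

$$\mathbb E\langle\hat g_t,x-u\rangle\ge\frac\mu8\|x-u\|^2+\frac{\Gamma^2}{4\lambda}-\frac{\tau^2}{2\lambda}-\frac{\|n\|^2}{2\mu}.$$

Also $\|\hat g_t\|_{\mathbb E}^2\le2\Gamma^2$, because $\rho+\bar\nu\le1/4$. When we expand the projected step, the terms in $\Gamma^2$ cancel:

$$\mathbb E\|x_{t+1}-u\|^2\le\Big(1-\frac\mu{16\lambda}\Big)\|x-u\|^2+\frac{\tau^2}{4\lambda^2}+\frac{\|n\|^2}{4\lambda\mu}.$$

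Thus (3) holds with $\chi=2\rho^2$ and $\epsilon_t^2=\big(256(b_t^2+\rho^2\sigma_t^2)+4\|n\|^2\big)/\mu^2$. Lemma 4.1 completes the proof. ∎

### J. Proof of Theorem 3.1 and Corollary 3.1

On $\mathcal X=\mathbb R^d$ we have $\mathcal N_T=0$. Part 1 follows from (2), (5) and Lemma 3.1.

For the lower bound in part 2, Lemma 3.1 supplies the terms $S$ and $B$. If $V>0$, apply Lemma 3.2(c) with $\sigma_t^2=V/T$, taking $T$ large enough that the corresponding $r^2$ is at most $S$. This gives

$$\mathfrak R(S,B,V)\ge\frac{(\rho-\rho_\star)^2\,V}{1728K\kappa^2L}.$$

The upper bounds in part 2 are Theorem 4.2, which applies because $\rho_\star\ge\kappa^{-1/2}$, and Lemma 4.2(a).

Part 3 follows from Lemmas 3.2(a) and 3.3, with $r^2=S$ and $T\to\infty$.

These results give $\rho_K=\rho_\star$ for $K=1$, and in general

$$\max\{\rho_\star,\underline\rho\}\le\rho_K\le\min\{1,100\bar K/\sqrt\kappa\}.$$

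If $\bar K\le\kappa^{1/2-\varepsilon}$, take $m=\lceil1/(4\varepsilon)\rceil$. Then $\kappa^{-1/(4m)}\ge\bar K/\sqrt\kappa$, so $c_\varepsilon=2^{-60m}$ works.

For arbitrary parameters, take $m=\lceil\sqrt{\ln\kappa}\rceil$. Then $\underline\rho\ge2^{-60m}\kappa^{-1/(4m)}\min\{1,\bar K/\sqrt\kappa\}$, and $2^{60m}\kappa^{1/(4m)}=\exp(O(1+\sqrt{\ln\kappa}))$. ∎
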